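# A Tower Law for Information Privacy in Decentralized Detection

Claude

*Autonomous unpublished manuscript*

**Abstract.** A fusion center must detect an $m$-ary public hypothesis from the messages of conditionally i.i.d. sensors, while the messages keep $\epsilon$-information privacy for a private hypothesis. We determine when a large network can drive the error to zero at a fixed budget, and how small the error can be when it cannot. For every finite model with positive probabilities, a recursive linear test decides whether vanishing error is possible with one message per sensor, and gives the exact number of rounds needed. If the test fails, no finite budget suffices, and the error is at least the reciprocal of a tower of $m$ exponentials of $O(\epsilon)$. This bound is attained on an open set of models, where $s$ sensors achieve exponentially small error with a budget that grows like the $(m-1)$-fold iterated logarithm of $s$. In one such model, a second message per sensor removes the error floor at a fixed budget.

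## I. Introduction

Sensors usually measure more than their task requires. A building network that reports whether a room is occupied may also disclose who occupies it. Adding sensors sharpens both inferences, so a leak that is harmless at one device can become decisive across many.

Sun and Tay [1] study this conflict in the decentralized detection framework. Sensor $t$ turns its observation $X_t$ into a message $Z_t$. The fusion center uses the messages to detect a public hypothesis $H$, and its posterior on a private hypothesis $G$ must stay within a factor $e^{\pm\epsilon}$ of the prior. For large networks with identical mappings, they argue that leakage accumulates beyond any fixed $\epsilon$, and they constrain its rate of growth instead.

In this paper, we ask whether this accumulation is unavoidable when the mappings are arbitrary and may depend on earlier messages. We identify exactly the models in which it is. We then show that even in such models, later sensors can undo nearly all the leakage caused by earlier ones.

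### A. Related Work

Information privacy was introduced in [2] and applied to sensor networks in [1], [3]. The paper [4] characterizes when linear Gaussian estimation allows arbitrarily strong privacy without loss of utility, and [5] studies the adaptive choice of release mechanisms for time series.

The closest result is due to Kurri, Narayanan, Prabhakaran and Sahasranand [6]. They consider a binary test without feedback, in which both the error and the total variation leakage must vanish. A channel that maps each class of distributions to its own single output law is sufficient. For two distributions against one, they show that a test without a shared key exists exactly when the three are not collinear. Their converse compares Hellinger distances sensor by sensor, an idea that also underlies our Lemma 1. We treat any number of classes and distributions, every finite budget, and arbitrary feedback. Feedback requires a new argument, because the mappings that are used then depend on the true class.

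Without privacy, identical sensors attain the best error exponent for binary detection [7], and feedback does not improve it if the fusion center keeps all messages [8]. Under local differential privacy, querying a user repeatedly can save many samples [9], [10]. In our setting, it can change whether the task is possible at all.

Our recursive test is modeled on the decomposition of privately computable two-party functions [11], [12]. Our strategies use proportional betting in the sense of Kelly [13]. The nested scales in our converse resemble those of strong regularity arguments [14].

### B. Our Contributions

1. We define the *depth* $d$ of a model. Vanishing error at a finite budget is possible in $r$ rounds if and only if $d\le r$ (Theorem 1).
2. If $d=\infty$, every strategy with one message per sensor has error at least $1/\exp^{(m)}(C\epsilon)$, whatever the number of sensors and rounds (Theorem 2).
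3. For every $m\ge2$, the optimal error is $1/\exp^{(m)}(\Theta(\epsilon))$ on a nonempty open set of models (Theorem 3). The height of the tower is therefore exact.
4. In one of these models, two messages per sensor give exponentially small error at a fixed budget (Theorem 4).

Section II formulates the problem, Section III gives the general bounds, and Section IV designs the strategies that attain the tower. Section V concludes. Longer proofs are in the appendices.

*Notations:* We write $\exp^{(k)}$ and $\log^{(k)}$ for $k$-fold iterates, and $Z^t=(Z_1,\dots,Z_t)$. A *statistic* is a function $\phi:\mathcal X\to\mathbb R$, and $P\phi$ is its mean under $P$. The positive constants $c,C$ may change from line to line. They may depend on the model, the prior and $r$, but not on $\epsilon$ or $s$.

## II. Problem Formulation

### A. Strategies and Information Privacy

The public hypothesis takes values in $\mathcal H=\{1,\dots,m\}$, $m\ge2$, and the private hypothesis in a finite set $\mathcal G$. The *state* $\theta=(h,g)$ has a prior $\pi$ whose smallest mass is $\pi_*>0$. The states with public component $h$ form *class* $h$. Given $\theta$, the observations are i.i.d. with law $P_\theta$ on a finite set $\mathcal X$, where $P_\theta(x)\ge\alpha>0$. We call $(P_\theta)$ the *model*.

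In a *strategy* with $s$ sensors, sensor $t$ sends one message $Z_t\sim q_t(\cdot\mid X_t,Z^{t-1})$ from an arbitrary finite alphabet. The sensors share no secret randomness. The strategy has *$r$ rounds* if the sensors form $r$ consecutive groups and each $q_t$ depends only on messages of earlier groups. The parallel network of [1] has one round.

Let $\Pi_\theta$ be the law of the transcript $Z=Z^s$. These laws have a common support, to which we restrict attention. The *error* is $\mathbb P(\hat H\ne H)$, where $\hat H$ is a deterministic Bayes detector.

**Definition 1** (Information privacy [2]). A strategy is *$\epsilon$-private* if $e^{-\epsilon}\le p_{Z\mid G}(z\mid g)/p_Z(z)\le e^{\epsilon}$ for all $z$ and $g$.

By averaging, the same guarantee holds for every noisy version of $G$ and for every initial segment of $Z$.

Let $E_r(\epsilon)$ be the infimum of the error over all $\epsilon$-private $r$-round strategies, with any number of sensors. Let $E_\infty(\epsilon)=\inf_rE_r(\epsilon)$. Disclosing $H$ itself costs

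$$\epsilon_0=\max_{h,g}\left|\log\frac{\pi(h\mid g)}{\pi(h)}\right|.$$

Applying Definition 1 to the events $\{\hat H=h\}$ shows that $E_\infty(\epsilon)=0$ requires $\epsilon\ge\epsilon_0$.

### B. Depth of a Model

**Definition 2.** Let $S\subseteq\mathcal H$. A statistic $\phi$ is *blind on $S$* if, for each $h\in S$, the mean $P_{h,g}\phi$ does not depend on $g$. Two elements of $S$ lie in the same *cell* of $S$ if every statistic blind on $S$ has the same mean under both. The set $S$ is *locked* if $|S|\ge2$ and it has only one cell. Define

$$d(S)=\begin{cases}0,&|S|=1,\\ \infty,&S\text{ is locked},\\ 1+\max\{d(S'):S'\text{ is a cell of }S\},&\text{otherwise}.\end{cases}$$

The *depth* of the model is $d=d(\mathcal H)$.

Gaussian elimination computes $d$ with polynomially many arithmetic operations. A locked set lies within one cell of each of its supersets, since a statistic blind on the superset is blind on the set. Hence $d=\infty$ if and only if some subset of $\mathcal H$ is locked. Otherwise $d\le m-1$.

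We build examples as follows. Given functions $v_1,\dots,v_n$ of the state with $|v_l|\le B-1$, let $\mathcal X=\{0,\dots,n\}$ and

$$P_\theta(l)=\frac{B+v_l(\theta)}{2nB},\qquad l=1,\dots,n,\tag{1}$$

with the remaining mass on $0$. Then $v_l$ is the mean of the statistic $2nB\,\mathbf 1\{x=l\}-B$. The mean of any statistic is a linear combination of $1,v_1,\dots,v_n$.

**Example 1.** Let $\mathcal G=\{-1,1\}$ and $v_l=\mathbf 1\{h=l\}+g\,\mathbf 1\{h=l-1\}$ for $1\le l<m$. Blindness on $\{l,\dots,m\}$ forces the coefficients of $v_{l+1},\dots,v_{m-1}$ to vanish. The cells of this set are thus $\{l\}$ and $\{l+1,\dots,m\}$, and $d=m-1$.

## III. Error Bounds

### A. A Bounded Number of Rounds

**Theorem 1.** Let $1\le r<\infty$.

(i) If $d\le r$, then for every $\epsilon>\epsilon_0$ and all large $s$, some $\epsilon$-private $r$-round strategy with one-bit messages has error at most $e^{-cs}$.

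(ii) If $d>r$, then $E_r(\epsilon)\ge e^{-C\epsilon}$ for all $\epsilon\ge1$. If states in different classes have different observation laws, then also $E_r(\epsilon)\le e^{-c\epsilon}$ for large $\epsilon$.

*Proof:* See Appendix B. ∎

By Example 1, every additional round makes new hypotheses detectable.

### B. Unlimited Feedback

**Theorem 2.** If $\mathcal H$ has a locked subset of size $k$, then

$$E_\infty(\epsilon)\ge\frac1{\exp^{(k)}(C\epsilon)}\qquad\text{for all }\epsilon\ge1.$$

*Proof:* See Appendix C. ∎

Theorems 1(i) and 2 show that, above $\epsilon_0$, the size of the budget has no bearing on whether the error can vanish.

**Corollary 1.** The following are equivalent:

(a) $E_\infty(\epsilon)=0$ for some finite $\epsilon$.

(b) $E_{m-1}(\epsilon)=0$ for every $\epsilon>\epsilon_0$.

(c) No subset of $\mathcal H$ is locked.

*Remark 1.* The criterion $d\le r$ also settles the keyless problem of [6], for all finite classes of positive distributions and any number of rounds. Classes of unequal size are handled by repeating distributions. Our converses use privacy only through Lemma 2, whose conclusion holds with $\lambda=2$ if the transcript laws within each class are $\delta$-close in total variation. In the other direction, the strategy of Theorem 1(i) has $\Pi_{h,g}(z)$ independent of $g$ whenever its final set is $\{h\}$, so its total variation leakage vanishes.

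## IV. Privacy Mapping Design

The posterior of $G$ given $H=h$ and the messages is a martingale when $H=h$, so it cannot be steered back toward the prior. It can be steered when $H\ne h$. The network does not know $H$, but of any two classes at least one is false. We use this to repair the leakage in all classes but one, on every transcript.

### A. An Open Family of Models

Let $\mathcal G=\{-1,1\}^2$, with $\chi_1(g)=g_1$, $\chi_2(g)=g_2$ and $\chi_3(g)=g_1g_2$. Every function $f$ on $\mathcal G$ is a constant plus a combination of the $\chi_i$. The coefficient of $\chi_i$ is $\frac14\sum_gf(g)\chi_i(g)$.

**Definition 3.** Let $L\ge1$ and $0<\gamma\le1$. A model with $|\mathcal X|=3m+1$ has *type $(L,\gamma)$* if there are statistics $\phi_{j,i}$, for $j\in\mathcal H$ and $i=1,2,3$, with $|\phi_{j,i}|<L$ and

$$P_{h,g}\phi_{j,i}=a_{j,i}(h)+\gamma_i\,\mathbf 1\{h=j\}\chi_i(g).\tag{2}$$

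Here $\gamma_1=\gamma_2=1$ and $\gamma_3=\gamma$. The functions $a_{j,i}$ are arbitrary, except that $|a_{j,3}(h)-a_{j,3}(h')|>1$ for $h\ne h'$.

Thus $\phi_{j,3}$ is informative about $H$ and leaks slightly within class $j$.

Consider the linear map that sends $\phi$ to the $3m$ coefficients of $\chi_i$ in $g\mapsto P_{h,g}\phi$. By (2) it is onto, so its kernel consists of the constants. Hence $\mathcal H$ is locked. The map is invertible on the span of the $\phi_{j,i}$, and its inverse varies continuously with the model. Hence the models of type $(L,\gamma)$ form an open set.

This set is nonempty for $L=6m(2m+2)$ and every $\gamma$. To see this, apply (1) to the functions $\mathbf 1\{h=j\}\chi_1$, $\mathbf 1\{h=j\}\chi_2$ and $2h+\gamma\mathbf 1\{h=j\}\chi_3$.

**Theorem 3.** For all $m\ge2$ and $L\ge1$, there is $\gamma_0>0$ such that the following holds in every model of type $(L,\gamma)$ with $\gamma\le\gamma_0$. For all large $s$, some strategy with one-bit messages has error at most $e^{-cs}$ and is $\epsilon$-private with

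$$\epsilon=\epsilon_0+2+2\log^{(m-1)}s.$$

Consequently, for large $\epsilon$,

$$\frac1{\exp^{(m)}(C\epsilon)}\le E_\infty(\epsilon)\le\frac1{\exp^{(m)}(c\epsilon)}.$$

*Proof:* See Appendix D, which uses the construction in the next subsection. ∎

For a binary public hypothesis, feedback therefore never turns a positive optimal error into zero, but it can make that error doubly exponentially small in $\epsilon$.

### B. Repairing Leakage

Define the *leak vector* $y_h=(y_h^1,y_h^2,y_h^3)$ of class $h$ by

$$\log\Pi_{h,g}(z^t)=\log\ell_h(z^t)+\sum_{i=1}^3y_h^i\chi_i(g).$$

It is a sum of contributions from the individual messages. Suppose that every complete transcript has $|y_h^1|,|y_h^2|\le D$ and $y_h^3=0$ for all $h$. Then $\Pi_{h,g}/\ell_h\in[e^{-2D},e^{2D}]$, and so

$$\text{the strategy is }(\epsilon_0+4D)\text{-private}.\tag{3}$$

Fix

$$\Delta=\frac1{32L},\qquad\kappa=\frac{\Delta}{32mL},\qquad c_0=\frac{\kappa\Delta}4.$$

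An *ideal query* is a message $Z\in\{-1,1\}$ whose mean, given the past and the state, is

$$\mu_h+b_h\chi_{i_h}(g).\tag{4}$$

The *stakes* $|b_h|\le\kappa$ and the indices $i_h\in\{1,2\}$ are ours to choose. The known numbers $\mu_h\in[-\frac14,\frac14]$ are at least $\Delta$ apart, and their order is known before the stakes are chosen. Such a message changes only coordinate $i_h$ of $y_h$. The change is the *nominal increment*

$$\operatorname{artanh}(b_hu_h),\qquad u_h=\frac Z{1+Z\mu_h}.\tag{5}$$

If $\mu_h>\mu_{h'}$, then for both values of $Z$,

$$u_{h'}-u_h=\frac{\mu_h-\mu_{h'}}{(1+Z\mu_h)(1+Z\mu_{h'})}\ge\frac\Delta2.\tag{6}$$

To cancel an amount $y$ in coordinate $i\in\{1,2\}$ of a class, we open an *account* with a balance $W$, initially equal to some $w\in(0,1]$. Its *debt* is $y-\operatorname{sgn}(y)(W-w)$. The account closes as soon as $W\ge w+|y|$, which is immediate if $y=0$.

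A *duel* is a query in which two open accounts of different classes each stake

$$b=-\operatorname{sgn}(y)\,\sigma\kappa(1-e^{-W})$$

on their own coordinate. We take $\sigma=-1$ for the class with the larger $\mu_h$ and $\sigma=1$ for the other. All other stakes are zero. Each of the two balances changes by $\operatorname{artanh}(\sigma\kappa(1-e^{-W})u_h)$, so each debt changes by exactly its nominal increment.

**Proposition 1.** Suppose that $n\ge1$ accounts have been opened so far, at arbitrary times, each with initial balance $w$ and $|y|\le D$. For every sequence of messages:

(i) an open account has debt at most $|y|+w$ in absolute value, and a closed account has debt at most $1$ in absolute value;

(ii) fewer than $n(D+2+\log(1/w))/c_0$ duels have taken place.

*Proof:* Let $\Psi(W)=\log(e^W-1)$. For an account in a duel, put $f=1-e^{-W}$ and $v=\sigma\kappa u_h$, so that $|v|\le4\kappa/3<1/10$. Since $\operatorname{artanh}(fv)\ge f(v-v^2)$, the new balance $W'$ satisfies

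$$e^{W'}-1\ge e^W\big(1+f(v-v^2)\big)-1=(e^W-1)(1+v-v^2).$$

Balances therefore stay positive. They move by less than $1$ in a duel, which proves (i).

The same inequality gives $\Psi(W')-\Psi(W)\ge v-2v^2$. By (6), each duel raises the sum of $\Psi$ over its two accounts by at least $\kappa\Delta/2-8\kappa^2\ge c_0$. Every account starts at $\Psi(w)\ge\log w$ and always has $\Psi(W)<W\le D+2$. This proves (ii). ∎

Fresh sensors cannot supply ideal queries, since some class must bear the leak in (2). Theorem 3 imitates them recursively. If $k$ classes can jointly bear the leak of $n$ queries, then $k+1$ classes can bear the leak of $e^{cn}$ queries, by resting the one class that could not be repaired.

### C. Two Messages per Sensor

Now let a sensor be asked for a second message at a later time. The time and the mapping may depend on the transcript so far. Definition 1 applies to the whole transcript.

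**Theorem 4.** There is a model with $m=6$ to which Theorem 3 applies, and a finite budget $\epsilon$, with the following property. For all large $s$, some $\epsilon$-private strategy with $s$ sensors, each sending at most two one-bit messages, has error at most $e^{-cs}$.

*Proof:* See Appendix E. ∎

In this one model, the budget needed to reach error $\delta\to0$ is as follows.

| Architecture | Budget |
|---|---|
| One message, any fixed number of rounds | $\Theta(\log(1/\delta))$ |
| One message, unlimited feedback | $\Theta(\log^{(6)}(1/\delta))$ |
| Two messages, unlimited feedback | $O(1)$ |

## V. Conclusion

With one message per sensor, the depth of the model decides whether a fixed privacy budget is compatible with vanishing error, and it equals the number of rounds required. When the depth is infinite, the error has a tower lower bound, which is attained on an open set of models.

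The results are asymptotic and the constants are not optimized. We have not determined the decay of $E_\infty(\epsilon)$ for each individual model of infinite depth. A characterization for sensors that speak repeatedly also remains open, and Theorem 4 shows that it must differ from Corollary 1.

## Appendix A: Auxiliary Lemmas

Fix $g_0\in\mathcal G$. For a mapping $q$, let $Q_\theta(z)=\sum_xq(z\mid x)P_\theta(x)$ and

$$J_j(q)=\sum_g\sum_z\Big(\sqrt{Q_{j,g_0}(z)}-\sqrt{Q_{j,g}(z)}\Big)^2,\qquad J_S(q)=\sum_{j\in S}J_j(q).$$

Then $J_S(q)\le\bar J:=2m|\mathcal G|$. Below, $q_t$ denotes the mapping that sensor $t$ uses given $Z^{t-1}$.

**Lemma 1.** There is a constant $K$, depending only on the model, with the following property. Let $\theta,\theta'$ be states and $\tau$ a stopping time. For each $t\le\tau$, let $S_t\subseteq\mathcal H$ be a fixed set with a cell that contains the classes of both states. If $A$ is determined by $Z^\tau$ and $\sum_{t\le\tau}J_{S_t}(q_t)\le M$ on $A$, then

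$$\Pi_\theta(A)\ge e^{-KM}\,\Pi_{\theta'}(A)^2.$$

The same holds for the continuation of a strategy after any initial segment.

*Proof:* Let $S=S_t$. The statistics blind on $S$ are those annihilated by all $P_{j,g_0}-P_{j,g}$ with $j\in S$. They are also annihilated by $P_\theta-P_{\theta'}$. Hence

$$P_\theta-P_{\theta'}=\sum_{j\in S,\,g}\beta_{j,g}(P_{j,g_0}-P_{j,g})$$

for some coefficients $\beta_{j,g}$. The output laws of any mapping $q$ obey the same relation.

Put $\nu(z)=\sum_xq(z\mid x)$ and $\|u\|^2=\sum_zu(z)^2/\nu(z)$. All output laws lie between $\alpha\nu$ and $\nu$, so any two satisfy $\|Q-Q'\|^2\le4\sum_z(\sqrt Q-\sqrt{Q'})^2$. By the triangle and Cauchy–Schwarz inequalities,

$$\sum_z\frac{Q_{\theta'}(z)^2}{Q_\theta(z)}\le1+\frac{\|Q_\theta-Q_{\theta'}\|^2}\alpha\le1+\frac4\alpha\Big(\sum\beta_{j,g}^2\Big)J_S(q)\le e^{KJ_S(q)}.$$

One $K$ serves the finitely many choices of $(S,\theta,\theta')$.

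Let $\Lambda_t=\Pi_{\theta'}(Z^t)/\Pi_\theta(Z^t)$. Then $\Lambda_t^2\exp(-K\sum_{u\le t}J_{S_u}(q_u))$, stopped at $\tau$, is a $\Pi_\theta$-supermartingale. Therefore

$$\Pi_{\theta'}(A)^2=\mathbb E_\theta[\Lambda_\tau\mathbf 1_A]^2\le\Pi_\theta(A)\,\mathbb E_\theta[\Lambda_\tau^2\mathbf 1_A]\le\Pi_\theta(A)e^{KM}.$$

A continuation of a strategy is itself a strategy, which gives the last claim. ∎

For an $\epsilon$-private strategy, let $\delta$ be its error divided by $\pi_*$. Then $\Pi_{h,g}(\hat H\ne h)\le\delta$ in every state. Put $\lambda=2\epsilon+\log(2/\pi_*)$. The *breach* $V_{h,g,g'}$ is the event that $\Pi_{h,g}(Z^t)>e^\lambda\Pi_{h,g'}(Z^t)$ for some $t$.

**Lemma 2.** The breach $V=V_{h,g,g'}$ has probability at most $2e^\lambda\delta$ under both $\Pi_{h,g}$ and $\Pi_{h,g'}$.

*Proof:* Summing over the first time of breach gives $\Pi_{h,g'}(V)\le e^{-\lambda}\Pi_{h,g}(V)$. Let $A=V\cap\{\hat H=h\}$. By privacy,

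$$\pi_*\big(\Pi_{h,g}(V)-\delta\big)\le\mathbb P(A\mid G=g)\le e^{2\epsilon}\,\mathbb P(A\mid G=g')\le e^{2\epsilon}\big(e^{-\lambda}\Pi_{h,g}(V)+\delta\big).$$

Since $e^{2\epsilon}/\pi_*=e^\lambda/2$, we obtain $\Pi_{h,g}(V)\le(2+e^\lambda)\delta\le2e^\lambda\delta$. ∎

Call a message *separating* if its conditional laws given the past satisfy $\sum_z\sqrt{Q_\theta(z)Q_{\theta'}(z)}\le1-c$ for all $\theta,\theta'$ in different classes, where $c>0$ is fixed.

**Lemma 3.** If every transcript contains at least $n$ separating messages, the error is at most $m|\mathcal G|(1-c)^n$.

*Proof:* Backward induction over the tree of transcripts gives $\sum_z\sqrt{\Pi_\theta(z)\Pi_{\theta'}(z)}\le(1-c)^n$ for states in different classes. The rule that reports the class of the most probable state has error at most

$$\sum_{\theta,\theta'}\sum_z\min\{\pi(\theta)\Pi_\theta(z),\pi(\theta')\Pi_{\theta'}(z)\},$$

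where the sum is over such pairs. Bound each minimum by the geometric mean. ∎

## Appendix B: Proof of Theorem 1

*Part (i).* For each non-singleton set $S$ in the recursion of Definition 2, choose $\phi_S:\mathcal X\to[\frac14,\frac34]$ that is blind on $S$ and has different means on different cells. A generic blind statistic, shifted and rescaled, has these properties. Each cell then determines a Bernoulli law. Let $2a>0$ be the least Kullback–Leibler divergence between the laws of two cells of the same set. Fix an integer $b\ge1+(2\log3)/a$, and let $n=\lfloor s/b^d\rfloor$ and $n_i=nb^{d-i}$.

Start with $S=\mathcal H$. In round $i$, each of $n_i$ sensors sends a Bernoulli$(\phi_S(X_t))$ bit. If the likelihood of these bits under one cell is at least $e^{an_i}$ times that under every other cell, this cell replaces $S$. Otherwise we halt. We also halt when $S$ is a singleton. Unused sensors send constants. By Hoeffding's inequality, the final set is $\{H\}$ except with probability at most $e^{-cs}$, for large $s$.

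Now fix any transcript $z$, with final set $S^*$. For $h\in S^*$, every statistic used was blind on a set containing $h$. Hence $\Pi_{h,g}(z)=\ell_h$ does not depend on $g$.

Let $h^*\in S^*$, and let $h$ be a class discarded in round $i$. The two classes have equal likelihoods before round $i$. Round $i$ favors $h^*$ by at least $e^{an_i}$. The later rounds change the ratio by a factor of at most $3^{n_i/(b-1)}\le e^{an_i/2}$. Thus $\Pi_{h,g}(z)\le\eta\ell_{h^*}$, where $\eta=e^{-an/2}$.

It follows that $p(z\mid g)$ and $p(z)$ equal $\sum_{h\in S^*}\pi(h\mid g)\ell_h$ and $\sum_{h\in S^*}\pi(h)\ell_h$, respectively, up to factors in $[1,1+\eta/\pi_*]$. The strategy is therefore $(\epsilon_0+\eta/\pi_*)$-private, and $\eta\to0$ as $s\to\infty$.

*Part (ii).* Since $d>r$, there is a chain $\mathcal H=S_0\supseteq\dots\supseteq S_r$ in which $S_i$ is a cell of $S_{i-1}$ and $|S_r|\ge2$. A locked set may repeat in this chain.

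Let $M=\bar J(\lambda+1)$. Call round $i$ *heavy* if the sum of $J_{S_{i-1}}(q_t)$ over its sensors exceeds $M$. A heavy round has a *witness* $(j,g)\in S_{i-1}\times\mathcal G$ whose terms in this sum exceed $2(\lambda+1)$ in total. Whether a round is heavy, and its first witness, are determined by the earlier rounds.

Partition the transcripts by the first heavy round and its first witness, or by $\hat H$ if no round is heavy. There are at most $N=m(r|\mathcal G|+1)$ parts. Fix $\theta^*\in S_r\times\mathcal G$ and a part $A$ with $\Pi_{\theta^*}(A)\ge1/N$.

Suppose first that no round is heavy on $A$. Choose $\theta\in S_r\times\mathcal G$ for which the decision on $A$ is wrong. Lemma 1 gives $\delta\ge\Pi_\theta(A)\ge e^{-KrM}/N^2$.

Otherwise, let $i$ be the first heavy round on $A$, with witness $(j,g)$. Lemma 1, applied to the first $i-1$ rounds, gives $\Pi_{j,g_0}(A)\ge e^{-KrM}/N^2$. Let $Y$ be the increment of $\log(\Pi_{j,g_0}/\Pi_{j,g})$ in round $i$. Given the earlier rounds, the messages of this round are independent. On $A$, the conditional mean of $e^{-Y/2}$ under $\Pi_{j,g_0}$ is thus at most $e^{-(\lambda+1)}$. By Markov's inequality, $Y>2\lambda$ with conditional probability at least $1/2$. This forces $V_{j,g_0,g}$ or $V_{j,g,g_0}$, so Lemma 2 gives $8e^\lambda\delta\ge e^{-KrM}/N^2$.

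In both cases the error is at least $e^{-C\epsilon}$. For the upper bound, let $\lfloor\epsilon/\log(1/\alpha)\rfloor$ sensors send their raw observations, and apply Lemma 3. ∎

## Appendix C: Proof of Theorem 2

Let $S=\{h_1,\dots,h_k\}$ be locked, and fix an $\epsilon$-private strategy. Let $\tau$ be the first time of a breach in a class of $S$, or $s$ if there is none. Up to and including time $\tau$, every log-likelihood ratio within a class of $S$ is at most $\lambda+\log(1/\alpha)$ in absolute value.

Give each $j\in S$ a *clock* that advances by $J_j(q_t)$ at each step $t\le\tau$. We have $\sum_z(\sqrt Q-\sqrt{Q'})^2\le D_{\rm KL}(Q\|Q')$, and the expected sum of these divergences is the expected change in a log-likelihood ratio. Hence, given any initial segment,

$$\mathbb E_{j,g_0}[\text{remaining advance of clock }j]\le B:=2|\mathcal G|\big(\lambda+\log(1/\alpha)\big).\tag{7}$$

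Note that $1\le B\le C\epsilon$. Inequality (7) controls each clock only under its own class, so we treat the clocks one at a time.

An *$M$-epoch* starts after a given initial segment. It runs until the clocks have together advanced by at least $M$, or until $\tau$ is reached. Its total advance is less than $M+\bar J$. The epoch *succeeds at level $i$* if it reaches $\tau$, or if the clocks of $h_{i+1},\dots,h_k$ together advance by at least $1$. An epoch that starts at $\tau$ is empty and succeeds.

*Claim.* Set $M_0=p_0=1$ and

$$M_{i+1}=\lceil16B/p_i\rceil(M_i+\bar J),\qquad p_{i+1}=\tfrac14e^{-K(M_{i+1}+\bar J)}.$$

For $0\le i\le k$, after any initial segment and under any $\theta\in S\times\mathcal G$, an $M_i$-epoch succeeds at level $i$ with probability at least $p_i$.

The case $i=0$ is immediate. Assume the claim for some $i<k$. Under the state $(h_{i+1},g_0)$, run $\lceil16B/p_i\rceil$ consecutive $M_i$-epochs. They fit within one $M_{i+1}$-epoch.

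The number of successes at level $i$ stochastically dominates a binomial variable with mean at least $16B$. By Chebyshev's inequality, it is at least $8B$ with probability at least $3/4$. By (7) and Markov's inequality, clock $h_{i+1}$ advances by at most $4B$ with probability at least $3/4$. When both events occur, either $\tau$ is reached or the clocks of $h_{i+2},\dots,h_k$ advance by at least $4B\ge1$.

The $M_{i+1}$-epoch thus succeeds at level $i+1$ with probability at least $1/2$ under $(h_{i+1},g_0)$. Since $S$ is a single cell, Lemma 1 gives probability at least $p_{i+1}$ under every state in $S\times\mathcal G$. This proves the claim.

Success at level $k$ means that $\tau$ is reached. Fix $\theta^*\in S\times\mathcal G$. With $\Pi_{\theta^*}$-probability at least $p_k$, the total advance up to $\tau$ is at most $M_k+\bar J$. Partition this event by a breach that occurs at $\tau$ in a class of $S$, or by $\hat H$ if there is none. There are at most $N=m(|\mathcal G|^2+1)$ parts, so one part $A$ has $\Pi_{\theta^*}(A)\ge p_k/N$. By Lemma 1,

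$$\Pi_\theta(A)\ge p_k^3/N^2\qquad\text{for all }\theta\in S\times\mathcal G.$$

If $A$ corresponds to a breach, we apply Lemma 2. If it corresponds to a decision, we choose $\theta$ for which that decision is wrong. In both cases $2e^\lambda\delta\ge p_k^3/N^2$. Since $\lambda\le B\le M_k$, the error is at least $e^{-CM_k}$.

Finally, $M_1\le C\epsilon$, and $M_{i+1}\le e^{CM_i}$ for $i\ge1$ because $B\le M_i$. Using $C\exp^{(i)}(x)\le\exp^{(i)}(Cx)$ for $C,x\ge1$, we get $M_k\le\exp^{(k-1)}(C\epsilon)$, and the theorem follows. ∎

## Appendix D: Proof of Theorem 3

Let $c_1=c_0/(4m)$ and $\gamma_0=c_1\Delta^2/2^{m+3}$. A sensor *uses* a statistic $|\psi|\le1$ by sending $z\in\{-1,1\}$ with probability $(1+z\psi(X))/2$.

*Step 1: Two kinds of messages.* A *query carried by class $j$* uses

$$\psi=2\Delta\phi_{j,3}+\sum_hb_h\phi_{h,i_h},$$

which is bounded by $1/8$. Its mean is (4) plus $2\Delta\gamma\mathbf 1\{h=j\}\chi_3(g)$, with $|\mu_h-2\Delta a_{j,3}(h)|\le\Delta/32$. The $\mu_h$ are therefore at least $\Delta$ apart and ordered as $a_{j,3}$. Every leak vector changes by its nominal increment (5), except that $y_j$ has a further change of at most $\gamma$ in each coordinate. These queries are separating, since their means in different classes differ by at least $\Delta/2$. Proposition 1 concerns only nominal increments, so it applies to them.

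A *transfer for class $j$* uses

$$\psi=b\big(\phi_{j,1}-a_{j,1}(j)\big)+\sigma b\big(\phi_{j,2}-a_{j,2}(j)\big),\qquad0\le b\le\Delta,\quad\sigma=\pm1,$$

which is also bounded by $1/8$. Its mean is $b(g_1+\sigma g_2)$ in class $j$ and does not depend on $g$ in the other classes. The quantity $g_1+\sigma g_2$ equals $2g_1$ if $g_1g_2=\sigma$, and is zero otherwise. Hence $y_j^3$ changes by

$$\tfrac\sigma4\log(1-4b^2),$$

*whichever message is sent*. We can thus change $y_j^3$ by any prescribed amount in $[-\Delta^2,\Delta^2]$. The coordinates $y_j^1$ and $y_j^2$ change by at most $1$, and the other classes are unaffected.

*Step 2: Schemes.* A *$(k,N,D)$-scheme* is a procedure that takes any set $U$ of $k$ classes and performs $N$ queries for a caller. Before each query it announces the order of the means, and the caller then chooses the stakes and indices. The procedure may insert messages of its own.

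Its *residue* in class $h$ is the total change in $y_h$ minus the nominal increments of the caller's queries. For every caller and every transcript, the final residue must be zero outside $U$. In $U$, it must have the form $(\rho^1,\rho^2,0)$ with $|\rho^1|,|\rho^2|\le D$.

For $U=\{j\}$, perform $N$ queries carried by $j$. Each coordinate of the residue is then at most $\gamma N$ in absolute value. Cancel the third coordinate with $\lceil\gamma N/\Delta^2\rceil\le N$ transfers, and pad with constant messages to a total length of $2N$. This is a $(1,N,2\gamma N/\Delta^2+1)$-scheme.

*Step 3: Adding a class.* We show that a $(k,2n,D)$-scheme with $k<m$ yields a $(k+1,nR,2D+2)$-scheme for every positive integer $R$ with

$$2D+4+\log R\le2c_1n.\tag{8}$$

Let $|U|=k+1$. One class of $U$, initially arbitrary, is *resting*, and the others are *working*. Repeat the following cycle $R$ times.

1. For each class in $U$, open accounts for the first two coordinates of its current residue, with $w=1/R$.
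2. Call the given scheme on the working classes. Pass its first $n$ queries to our caller.
3. Use its last $n$ queries for duels as long as two classes have open accounts. Use zero stakes afterwards.
4. If a class still has an open account, it rests in the next cycle. Otherwise any class may rest. Discard all accounts.

Measure residues in the maximum norm. We claim that after $t$ cycles, the working classes have residue at most $D+1$, and the resting class has residue at most $2D+1+t/R$. This holds for $t=0$.

Suppose it holds at the start of a cycle. Then at most $2m$ accounts are opened, each with $|y|\le2D+2$. By Proposition 1(ii) and (8), fewer than $n$ duels occur. Hence at most one class is left with an open account.

In the first two coordinates, the new residue of a class is the final debt of its accounts plus the residue of the called scheme. By Proposition 1(i), a class whose accounts both closed has residue at most $1+D$. The exceptional class has residue at most $(D+1)+1/R+D$ if it was working. If it was resting, the called scheme leaves it no residue, and its bound grows by at most $1/R$. This proves the claim.

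At the end of every cycle, the third coordinates and all residues outside $U$ are zero. We have therefore obtained the required scheme.

*Step 4: Parameters.* Let $n_1=\lceil c_1^{-1}\log^{(m-1)}s\rceil$ and $D_1=4\gamma n_1/\Delta^2+1$. Define

$$R_k=2\lfloor e^{c_1n_k}/2\rfloor,\qquad n_{k+1}=n_kR_k/2,\qquad D_{k+1}=2D_k+2.$$

Take $s$ large enough that $c_1n_1\ge6\cdot2^m$. Then $c_1n_{k+1}\ge e^{c_1n_k}$. For $k\le m$,

$$2D_k+4=2^k(D_1+2)\le c_1n_1/2+3\cdot2^m\le c_1n_1\le c_1n_k.$$

So (8) holds at every level. We obtain an $(m,2n_m,D_m)$-scheme with $n_m\ge s$ and $4D_m\le2c_1n_1\le2+2\log^{(m-1)}s$.

Run this scheme on $\mathcal H$ with zero stakes. The final leak vectors equal the residues, so (3) gives the stated budget. Keep only the first $s$ messages, which preserves privacy.

At every level, the caller's queries come first and make up half of each block. At least $2^{-m}s$ of the retained messages are therefore queries, and Lemma 3 bounds the error by $e^{-cs}$ for large $s$.

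Taking $s=\lfloor\exp^{(m-1)}((\epsilon-\epsilon_0-2)/2)\rfloor$ gives the upper bound on $E_\infty(\epsilon)$. Since $\mathcal H$ is locked, Theorem 2 gives the lower bound. ∎

## Appendix E: Proof of Theorem 4

*The model.* Let $T$ range over the triples $\{1,2,3\}$ and $\{4,5,6\}$. Put $F_T^\pm=1\pm\gamma\mathbf 1\{h\in T\}\chi_3(g)$. Apply (1), with $B=73$, to the eighteen functions

$$\mathbf 1\{h=j\}\chi_1,\quad\mathbf 1\{h=j\}\chi_2,\quad\mathbf 1\{h\in T\}\chi_3,\quad hF_T^+,\quad h^2F_T^-.\tag{9}$$

For $T=\{j,p,q\}$, write $\frac{(h-p)(h-q)}{(j-p)(j-q)}=e_0+e_1h+e_2h^2$. Then

$$e_0\gamma\mathbf 1\{h\in T\}\chi_3+e_1hF_T^+-e_2h^2F_T^-=-\frac{h(h+p+q)}{(j-p)(j-q)}+\gamma\mathbf 1\{h=j\}\chi_3.$$

The values of the first term on the right are more than $1$ apart. The model thus has type $(L,\gamma)$ for an absolute constant $L$, which we take large enough to bound the statistics for (9) as well. We fix $\gamma$ sufficiently small in terms of $L$. In particular, $\gamma\le\gamma_0$ and $\gamma L\le1/2$.

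*Prepared sensors.* To *prepare* a sensor with $T$, let it use the statistic $\phi$ with mean $\gamma\mathbf 1\{h\in T\}\chi_3$, for which $|\phi|\le1/2$. Its message $z$ has probability $F_T^z/2$. This changes $y_h^3$ by at most $2\gamma$ for $h\in T$, and changes nothing else. Until the sensor speaks again, its observation has conditional law $P_\theta(x)(1+z\phi(x))/F_T^z(\theta)$ given the state and the transcript.

Let $\mu_h=\Delta h$ if $z=1$, and $\mu_h=\Delta h^2$ if $z=-1$. For $i=1,2$ we have $\chi_3\chi_i=\chi_{3-i}$. Hence, for any stakes, $F_T^z\cdot(\mu_h+b_h\chi_{i_h})$ is a combination of the functions (9). It is the mean of a statistic $\psi$ with $|\psi|\le(\Delta+2m\kappa)L\le1/2$.

For its second message, the sensor uses $\psi/(1+z\phi)$. The conditional mean of this message is

$$P_\theta\psi/F_T^z(\theta)=\mu_h+b_h\chi_{i_h}(g).$$

A prepared sensor can therefore answer one *ideal* query at any later time.

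*The strategy.* Fix an even $N$, and let $D=2\gamma N/\Delta^2+2$. For small $\gamma$ and large $N$, we have $6(D+2)/c_0\le N/2$.

We maintain the following conditions between cycles. All third coordinates are zero, and at most one class has open accounts. A coordinate with an open account equals that account's debt. Every other coordinate is at most $1$ in absolute value. A cycle proceeds as follows.

1. Choose a triple $T$ in which no class has an open account, and prepare $N$ fresh sensors with it. Half of them answer zero-stake queries at once. The other half are stored.
2. For each class in $T$, cancel the third coordinate with $\lceil2\gamma N/\Delta^2\rceil$ transfers by fresh sensors. Its first two coordinates are now at most $D$ in absolute value. Open accounts for them with $w=1$.
3. Use stored sensors for duels until at most one class has open accounts. Open accounts and unused sensors carry over to the next cycle.

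By Proposition 1(ii), the first $t$ cycles contain fewer than $6t(D+2)/c_0\le tN/2$ duels, so the store never runs out. By Proposition 1(i), the conditions are maintained, and all coordinates are at most $D+1$ in absolute value after each cycle. By (3), the strategy is $(\epsilon_0+4D+4)$-private for any number of cycles.

Each cycle uses a fixed number of fresh sensors and contains at least $N/2$ separating messages. Lemma 3 completes the proof. ∎
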